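# A Cox-process form of the smoothing dichotomy: local smoothers, conditionally independent designs and Gaussian-subordinated errors

Claude

*Autonomous unpublished manuscript*

We study nonparametric regression with errors that are functions of a long-range dependent Gaussian sequence and of the explanatory variables. Csörgő and Mielniczuk found that the limit law of the kernel estimator changes at a critical bandwidth. We obtain a corresponding description of the data themselves. Suppose that the reciprocal of the spectral density is integrable on some interval, and that the explanatory variables are conditionally independent, with densities, given some σ-algebra. They may be long-range dependent or non-stationary. We bound the total variation distance between the unordered observations in a small window and an explicit Cox process. For stationary ergodic designs with bounded, equicontinuous conditional densities, the bound vanishes below, at and above the critical bandwidth. Under a rank condition, it gives the exact threshold up to which all local statistics behave as for independent errors, and their borderline limit laws. We also prove dichotomies for the kernel estimator under these designs, for a jittered grid, and for isotonic regression with additive errors and independent uniform design.

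Keywords: Cox process; dependent design; isotonic regression; long-range dependence; smoothing dichotomy; total variation

## 1. Introduction

Let $Z_1,Z_2,\dots$ be a stationary Gaussian sequence with standard normal marginals and covariances $r(t)$, $t\in\mathbb Z$, and let $Z$ denote a standard normal variable. Let $X_1,\dots,X_n$ be random vectors in $\mathbb R^d$, independent of $\{Z_i\}$. We observe the pairs $(X_i,Y_i)$, where

$$Y_i=g(X_i)+G(Z_i,X_i),\qquad i=1,\dots,n,\tag{1.1}$$

and $g$ and $G$ are Borel functions. The case of main interest is

$$r(t)=L(t)t^{-\alpha},\qquad t\ge1,\quad 0<\alpha<1,\tag{1.2}$$

with $L$ slowly varying and ultimately positive.

For independent and identically distributed (i.i.d.) $X_i$, Csörgő and Mielniczuk (1999) determined the limit laws of the Nadaraya–Watson estimator with bandwidth $b_n$. Let $m<1/\alpha$ be the Hermite rank of the errors. If $nb_n^d$ is of smaller order than $n^{m\alpha}L^{-m}(n)$, the limit is that for independent errors. If it is of larger order, the limit is a multiple of a Hermite variable, and at the borderline the two laws are convolved. They conjectured that this *smoothing dichotomy* extends to other errors and other smoothers.

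It has since been proved for errors built from moving averages (Csörgő and Mielniczuk 2000). Related results exist for local linear fits (Masry and Mielniczuk 1999) and conditional medians (Honda 2000). The most general results that we know for the kernel estimator are those of Mielniczuk and Wu (2004) and Kulik and Lorek (2011), who allow the design to be a linear process. Each of these works treats a particular estimator that is, at least approximately, a weighted sum.

We describe the whole distribution of the scatterplot in the smoothing window. Theorem 1, the main result, approximates it in total variation by a Cox process. Given finitely many random functions, the approximating errors are independent, and the long memory only tilts their marginal law. Nothing is assumed about $g$ or $G$. The design must be conditionally independent, but it need not be stationary or mixing. The approximation remains valid far above the critical bandwidth, where the data can be told apart from those with independent errors. It therefore reduces the study of any local smoother to a problem with independent errors, on both sides of the dichotomy.

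For a class of stationary ergodic designs, Theorem 2 locates the threshold that applies to all local statistics at once. It is governed by a rank that can be smaller than the Hermite rank. Theorem 3 gives the three classical limits of the kernel estimator for these designs, with no differentiability of $G$. Theorem 4 treats isotonic regression under an i.i.d. uniform design, where the dichotomy is between the laws of Chernoff and Hermite. Theorem 2* in Section 3 shows how the threshold moves as a random design approaches a deterministic one.

Several ingredients have precedents. Cox processes are the classical weak limits of thinned point processes (Kallenberg 1975), and Poisson approximation through compensators goes back at least to Brown (1983). For independent points, bounds resembling the diagonal part of (2.2) below are due to Roos (1999). The form of our tilt and our notion of rank come from the expansion of the empirical process by Dehling and Taqqu (1989). For i.i.d. designs, Theorem 1 is related to the finite de Finetti theorems of Diaconis and Freedman (1980) and Han and Niles-Weed (2024). For continuous data the former needs $o(n^{1/2})$ points in the window, while the latter concerns data observed through independent noise. Conditioning on auxiliary observations before computing an entropy is familiar from that subject; see Berta *et al.* (2023).

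Our latent sequence is always Gaussian, and we do not cover general non-Gaussian linear designs. All the theorems except Theorem 3 use a mild spectral condition that Csörgő and Mielniczuk (1999) do not assume. Under (1.2) it holds whenever $r$ is ultimately monotone.

## 2. Results and discussion

Write $r(t)=\int_{-\pi}^{\pi}e^{\mathrm it\omega}F(d\omega)$, and let $F'$ be the density of the absolutely continuous part of $F$. The two basic conditions are as follows.

- $\mathbb C_1$: $\int_I d\omega/F'(\omega)<\infty$ for some non-degenerate interval $I$.
- $\mathbb C_2$: there is a σ-algebra $\mathcal V$ such that $(\mathcal V,X_1,\dots,X_n)$ is independent of $\{Z_i\}$ and, given $\mathcal V$, the $X_i$ are independent with Lebesgue densities $f_i$.

If $r$ is ultimately monotone and tends to zero, then $F\{0\}=0$ and $(1-e^{\mathrm i\omega})F(d\omega)$ has absolutely summable Fourier coefficients. Thus $F$ has a density that is continuous off the origin, and $\mathbb C_1$ holds.

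Condition $\mathbb C_2$ holds for an arbitrary sequence perturbed by independent absolutely continuous noise. It also holds for a continuous-time Markov process with transition densities, observed at integer times: condition on its values at the half-integers.

For a Borel set $A\subset\mathbb R^d$, the *local scatterplot* is the point process

$$\Xi=\sum_{i=1}^n\mathbf 1\{X_i\in A\}\,\delta_{(X_i,Y_i)}.$$

It does not record the time indices. A *local statistic* is a measurable function of $\Xi$. Examples are local polynomial, quantile, likelihood and mode estimators, with any tuning parameters chosen from $\Xi$.

Let $h_0,h_1,\dots$ be the Hermite polynomials, orthonormal with respect to the standard normal density $\varphi$, and let $\|\cdot\|$ be the norm of $L^2(\varphi)$. Put $p_i=\int_Af_i$, $\lambda=\sum_{i=1}^nf_i$ and $w_i=f_i/\lambda$, with $0/0=0$, and define

$$\Theta_q(x)=\sum_{i=1}^nw_i(x)h_q(Z_i),\qquad W_q(x)=\sum_{i,j=1}^nw_i(x)w_j(x)|r(i-j)|^q.$$

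Fix an integer $J\ge0$ and write $\Theta=(\Theta_1,\dots,\Theta_J)$. For $\theta\in\mathbb R^J$ set

$$u_\theta=\sum_{q=1}^J\theta_qh_q,\qquad \psi_\theta=1+\chi(u_\theta)-E\chi(u_\theta(Z)),\tag{2.1}$$

where $\chi(u)=\max\{-1/4,\min(u,1/4)\}$. Then $1/2\le\psi_\theta\le3/2$, and $\psi_\theta\varphi$ is a probability density.

The Cox process $\Xi^*$ is defined as follows. Given $\mathcal V$ and $\{Z_i\}$, take a Poisson process on $A\times\mathbb R$ with intensity $\lambda(x)\psi_{\Theta(x)}(z)\varphi(z)$, and map each point $(x,z)$ to $(x,g(x)+G(z,x))$. We write TV for the total variation distance between laws, normalized to lie in $[0,1]$.

**Theorem 1.** *Suppose that $\mathbb C_1$ and $\mathbb C_2$ hold. There are constants $\delta>0$ and $C<\infty$, depending only on $F$ and $J$, such that for all $n$, $A$, $g$ and $G$,*

$$\mathrm{TV}^2(\Xi,\Xi^*\mid\mathcal V)\le C\int_A\lambda(x)W_{J+1}(x)\,dx\tag{2.2}$$

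*almost surely on the event $\{\max_ip_i\le\delta\}$.*

From now on assume (1.2) and take $J=\lfloor1/\alpha\rfloor$. Fix distinct points $x_1,\dots,x_l$, and let $\Xi_n$ and $\Xi_n^*$ correspond to the window

$$A_n=\bigcup_{j=1}^lA_{nj},\qquad A_{nj}=x_j+[-b_n,b_n]^d,\qquad b_n\to0,\quad nb_n^d\to\infty.$$

The stationary designs that we consider are these.

- $\mathbb C_3$: condition $\mathbb C_2$ holds with $\mathcal V=\sigma(V_1,V_2,\dots)$ and $f_i(x)=f(x\mid V_i)$, where $\{V_i\}$ is stationary and ergodic. For each $j$, the function $f(x_j\mid\cdot)$ is bounded, $f(\cdot\mid v)$ is continuous at $x_j$ uniformly in $v$, and $f(x)=Ef(x\mid V_1)$ is positive at $x_j$.

This covers i.i.d. designs whose density is continuous and positive at the $x_j$. Subject to $f(x_j)>0$, it covers any stationary ergodic sequence plus independent i.i.d. noise with a uniformly continuous density. In particular, it covers stationary Gaussian designs with spectral density bounded away from zero, however long their memory.

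Under $\mathbb C_1$ and $\mathbb C_3$, Theorem 1 and Lemma 2 below give

$$\mathrm{TV}(\Xi_n,\Xi_n^*\mid\mathcal V)=O(b_n^{d/2})\quad\text{almost surely},\tag{2.3}$$

with no relation required between $b_n$ and $\alpha$.

Let $v_{qn}$ be the variance of $n^{-1}\sum_{i=1}^nh_q(Z_i)$. For $q\alpha<1$, Dobrushin and Major (1979) and Taqqu (1979) proved that

$$v_{qn}\sim\frac{2n^{-q\alpha}L^q(n)}{(1-q\alpha)(2-q\alpha)},\qquad \frac1{nv_{qn}^{1/2}}\sum_{i=1}^nh_q(Z_i)\xrightarrow{\mathcal D}Y_q^*.\tag{2.4}$$

The Hermite variable $Y_q^*$ is a multiple Wiener–Itô integral with mean 0 and variance 1, and so has a density (Shigekawa 1980). Below, $U_0,U_1,\dots$ are standard normal variables, independent of each other and of $Y_q^*$.

The information about $h_q(Z)$ that survives in a response is measured by

$$s_q(x,y)=E\{h_q(Z)\mid g(x)+G(Z,x)=y\},\qquad \iota_q(x)=Es_q^2(x,g(x)+G(Z,x)).$$

- $\mathbb C_4$: for some positive integer $\mu<1/\alpha$, the functions $\iota_1,\dots,\iota_{\mu-1}$ vanish near every $x_j$, and $\iota_\mu$ is bounded away from zero near some $x_j$.

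Let $\Xi_n^\circ$ be the local scatterplot for the same design when the $Z_i$ are independent. Put

$$\Lambda_n=nv_{\mu n}\int_{A_n}f\iota_\mu,\qquad \Delta_n=\Big(n\int_{A_n}f\iota_\mu\Big)^{-1/2}\sum_{i:\,X_i\in A_n}s_\mu(X_i,Y_i).$$

**Theorem 2.** *Suppose that (1.2), $\mathbb C_1$, $\mathbb C_3$ and $\mathbb C_4$ hold.*

*(i) We have*

$$\mathrm{TV}(\Xi_n,\Xi_n^\circ)=\mathrm{TV}(U_0+\Lambda_n^{1/2}Y_\mu^*,\,U_0)+o(1).\tag{2.5}$$

*This distance tends to 0 if and only if $nb_n^dv_{\mu n}\to0$, and to 1 if and only if $nb_n^dv_{\mu n}\to\infty$.*

*(ii) Let $\Lambda_n\to\Lambda<\infty$. Let $T_n$ be local statistics in a Euclidean space such that $(T_n,\Delta_n)\xrightarrow{\mathcal D}(T,\Delta)$ when they are computed from $\Xi_n^\circ$. Computed from $\Xi_n$, they satisfy $T_n\xrightarrow{\mathcal D}T'$, where*

$$P(T'\in\cdot)=E\big[\mathbf 1\{T\in\cdot\}\exp\{\Lambda^{1/2}Y_\mu^*\Delta-\Lambda(Y_\mu^*)^2/2\}\big]$$

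*and $Y_\mu^*$ is independent of $(T,\Delta)$. If $(T,\Delta)$ is Gaussian, then $T'$ is distributed as $T+\Lambda^{1/2}\operatorname{cov}(T,\Delta)Y_\mu^*$.*

Thus below the threshold every distributional limit theorem for a local statistic carries over from independent errors, without further conditions. At the threshold, the convolution found for the kernel estimator occurs for every statistic that is jointly asymptotically normal with $\Delta_n$.

To compare $\mu$ with the Hermite rank $m$, take a centred $G(z,x)=G(z)$ in $L^2(\varphi)$. If $G$ is monotone and not constant, then $\mu=m=1$, and if $G(z)=z^2-1$, then $\mu=m=2$. In these cases the kernel threshold is the threshold for the whole scatterplot. If $G(z)=z^3-3z$, however, then $m=3$ and $\mu=1$, since $G(Z)$ determines $Z$ when $|G(Z)|>2$. There is then a range of bandwidths in which the memory is visible in the scatterplot but not in the limit law of the kernel estimator.

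That estimator needs no spectral condition. Let $K$ be a bounded probability density supported by $[-1,1]^d$, put

$$\hat g_n(x)=\frac{\sum_iK((x-X_i)/b_n)Y_i}{\sum_iK((x-X_i)/b_n)},$$

and let $\bar g_n$ be the same ratio with $g(X_i)$ in place of $Y_i$.

- $\mathbb C_5$: the map $x\mapsto G(\cdot,x)\in L^2(\varphi)$ is continuous at each $x_j$. For some positive integer $m<1/\alpha$, we have $E\{G(Z,x)h_q(Z)\}=0$ for $0\le q<m$ and all $x$ near the $x_j$.

Put $\gamma_j=E\{G(Z,x_j)h_m(Z)\}$ and $\sigma^2(x_j)=\|G(\cdot,x_j)\|^2\int K^2/f(x_j)$.

**Theorem 3.** *Suppose that (1.2), $\mathbb C_3$ and $\mathbb C_5$ hold. If $(nb_n^dv_{mn})^{1/2}\to c\in[0,\infty)$, then*

$$(nb_n^d)^{1/2}\big(\hat g_n(x_j)-\bar g_n(x_j)\big)_{j\le l}\xrightarrow{\mathcal D}\big(\sigma(x_j)U_j+c\gamma_jY_m^*\big)_{j\le l}.$$

*If $nb_n^dv_{mn}\to\infty$, then $v_{mn}^{-1/2}(\hat g_n(x_j)-\bar g_n(x_j))_{j\le l}\xrightarrow{\mathcal D}(\gamma_jY_m^*)_{j\le l}$.*

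The remaining bias $\bar g_n-g$ does not involve the errors. For dependent designs, Csörgő and Mielniczuk (1999) treated only large bandwidths and errors that do not depend on $x$.

The last result of this section concerns a smoother that is not asymptotically linear. Let $\tilde g_n$ be the value of the non-decreasing least squares fit to all the data at the last design point not exceeding $x_1$. Let $\mathcal K$, independent of $Y_m^*$, have Chernoff's distribution. This is the continuous, symmetric law of the minimizer of $\mathbb W(t)+t^2$, where $\mathbb W$ is two-sided Brownian motion.

**Theorem 4.** *Suppose that (1.2) and $\mathbb C_1$ hold and that the $X_i$ are i.i.d. uniform on $[0,1]$. Let $g:[0,1]\to\mathbb R$ be non-decreasing, with derivative $g'(x_1)>0$ at $x_1\in(0,1)$. Let $G(z,x)=G(z)$, where $G(Z)$ has mean 0, variance $\sigma^2\in(0,\infty)$ and Hermite rank $m<1/\alpha$. If $n^{1/3}v_{mn}^{1/2}\to c\in[0,\infty)$, then*

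$$n^{1/3}\{\tilde g_n-g(x_1)\}\xrightarrow{\mathcal D}\{4\sigma^2g'(x_1)\}^{1/3}\mathcal K+c\gamma_1Y_m^*.$$

*If $n^{1/3}v_{mn}^{1/2}\to\infty$, then $v_{mn}^{-1/2}\{\tilde g_n-g(x_1)\}\xrightarrow{\mathcal D}\gamma_1Y_m^*$.*

Hence the limit law of Brunk (1970) for independent errors survives when $m\alpha>2/3$ and fails when $m\alpha<2/3$. For an equispaced design, long memory changes the limit throughout the range $m\alpha<1$ (Anevski and Hössjer 2006).

## 3. Between deterministic and random design

When $X_i=i/n$, the window contains consecutive errors. The stochastic error of the kernel estimator is then of order $v_{m,\lfloor nb_n\rfloor}^{1/2}$, and there is no dichotomy (Csörgő and Mielniczuk 1995). Since Theorem 1 does not require stationarity, it also applies between this design and the random one. Let

$$X_i=(i+N\zeta_i)/n,\qquad N/n\to0,\qquad nb_n/N\to0,\tag{3.1}$$

where $N=N_n$ is a positive integer and the $\zeta_i$ are i.i.d. uniform on $[-1/2,1/2)$.

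**Theorem 2\*.** *Let $d=l=1$ and $x_1\in(0,1)$. Theorems 2 and 3 remain true with (3.1) in place of $\mathbb C_3$, with $f\equiv1$, and with $v_{\mu N}$ and $v_{mN}$ in place of $v_{\mu n}$ and $v_{mn}$.*

The threshold is thus set by the length of the time span from which the window draws its observations. For constant $L$, the jitter hides the memory from all local statistics exactly when $N$ is of larger order than $(nb_n)^{1/(\mu\alpha)}$. As $N$ decreases towards $nb_n$, the norming $v_{mN}^{-1/2}$ approaches that of the deterministic design.

## 4. Proofs

We use Mehler's formula: if $U$ and $U'$ are jointly Gaussian standard normal variables with correlation $\rho$, then $E\{h_q(U)\mid U'\}=\rho^qh_q(U')$. We also use the equivalence of all $L^p$ norms, $1\le p<\infty$, on Gaussian polynomials of bounded degree (Janson 1997, Chapter 5). With Jensen's inequality these give

$$E\{|\Theta(x)|^{2J+2}\mid\mathcal V\}\le CW_1^{J+1}(x)\le CW_{J+1}(x).\tag{4.1}$$

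Since $\chi$ is 1-Lipschitz and $|\chi(u)-u|\le4^J|u|^{J+1}$,

$$\|\psi_\theta-\psi_{\theta'}\|\le|\theta-\theta'|,\qquad\|\psi_\theta-1-u_\theta\|\le C|\theta|^{J+1}.\tag{4.2}$$

Next, let a marked point process $\mathcal M$ on $[0,1]$ have intensity $\beta$ in its own filtration. Let $\mathcal M_0$ be Poisson with a positive, integrable, deterministic intensity $\beta_0$. By the likelihood formula of Jacod (1975), the relative entropy of $\mathcal M$ with respect to $\mathcal M_0$ is $E\int\{\beta\log(\beta/\beta_0)-\beta+\beta_0\}$, the integral being over times and marks. The bound $\log u\le u-1$ and Pinsker's inequality yield

$$\mathrm{TV}^2(\mathcal M,\mathcal M_0)\le\frac12E\int\frac{(\beta-\beta_0)^2}{\beta_0}.\tag{4.3}$$

Passing to a smaller filtration replaces an intensity by its conditional expectation. By Jensen's inequality, (4.3) therefore also holds if $\beta$ is the intensity in a larger filtration. It applies in particular to two Poisson processes.

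Let $\eta_1,\dots,\eta_n$ be standard normal variables, independent of each other and of everything else, and put $\tilde Z_i=(Z_i+\eta_i)/\sqrt2$. For $S\subset\{1,\dots,n\}$ and $i\notin S$, let $\sigma_i^2=\sigma_i^2(S)$ be the conditional variance of $Z_i$ given $\tilde Z=(\tilde Z_1,\dots,\tilde Z_n)$ and $(Z_s)_{s\in S}$. The first lemma shows that a sparse random set predicts poorly. Its proof uses the classical device of band-limited interpolation from non-harmonic Fourier series.

**Lemma 1.** *Under $\mathbb C_1$ we always have $\sigma_i(S)>0$. There are $\delta\in(0,1/2]$ and $C$, depending only on $F$, such that $E[\sigma_i^{-2}(S)\mathbf 1\{i\notin S\}]\le C$ whenever the indices belong to $S$ independently, with probabilities at most $\delta$.*

**Proof.** Write $I=[\omega_0-a,\omega_0+a]$ and fix an integer $B\ge24e/a^2$. For an integer $\nu\ge3$ and a set $D$ of at most $\nu$ non-zero integers, define

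$$\Phi(t)=\Big\{\frac{\sin(at/(2\nu))}{at/(2\nu)}\Big\}^{2\nu}\prod_{s\in D}\Big(1-\frac ts\Big).$$

The $j$th smallest modulus in $D$ is at least $j/2$. For real $t$, the modulus of the product is therefore at most $\prod_{j\le\nu}(1+2|t|/j)\le\{e(1+2|t|/\nu)\}^\nu$. Hence

$$|\Phi(t)|\le(3eB)^\nu\quad(|t|\le B\nu),\qquad|\Phi(t)|\le\Big(\frac{B\nu}{2|t|}\Big)^\nu\quad(|t|>B\nu).$$

Consequently there are $\nu_0\ge3$ and $B_1\ge1$, depending only on $a$, such that for $\nu\ge\nu_0$,

$$\sum_{t\in\mathbb Z,\,|t|>B\nu}(1+|t|)|\Phi(t)|\le4(B\nu)^22^{-\nu}\le\frac12,\qquad\int_{\mathbb R}|\Phi|\le B_1^\nu.\tag{4.4}$$

The function $\Phi$ is entire of exponential type $a$. By the Paley–Wiener theorem, $\Phi(t)=\int_{-a}^ae^{\mathrm it\omega}\hat\Phi(\omega)\,d\omega$, where $|\hat\Phi|\le B_1^\nu$.

The prediction error of $Z_i$ has the form $\sum_ty_tZ_t-\sum_tc_t(Z_t+\eta_t)$, where $y_i=1$ and $y_t=0$ outside $S\cup\{i\}$. Put $P(\omega)=\sum y_te^{\mathrm it\omega}$ and $Q(\omega)=\sum c_te^{\mathrm it\omega}$. Then

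$$\sigma_i^2=\int|P-Q|^2dF+\frac1{2\pi}\int_{-\pi}^\pi|Q|^2.$$

By $\mathbb C_1$ and the Cauchy–Schwarz inequality, $\int_I|P|\le C_0\sigma_i$, with $C_0$ depending only on $F$.

For $s\in\mathbb Z$, let $\nu(s)$ be the least $\nu\ge\nu_0$ for which

$$D=\{t:0<|t|\le B\nu,\ s+t\in S\cup\{i\}\}$$

has at most $\nu$ elements. Choose $s$ to maximize $|y_s|/(1+|s-i|)$. Then $|y_s|\ge1+|s-i|$, and $|y_{s+t}|\le(1+|t|)|y_s|$ for all $t$. Form $\Phi$ from $\nu(s)$ and the corresponding $D$. As $\Phi(0)=1$ and $\Phi$ vanishes on $D$, (4.4) gives

$$\frac{|y_s|}2\le\Big|\sum_ty_{s+t}e^{\mathrm it\omega_0}\Phi(t)\Big|\le\int_{-a}^a|P(\omega_0+\omega)\hat\Phi(\omega)|\,d\omega\le C_0B_1^{\nu(s)}\sigma_i.$$

It follows that $\sigma_i>0$ and

$$\sigma_i^{-2}\le4C_0^2\sum_{s\in\mathbb Z}\frac{B_1^{2\nu(s)}}{(1+|s-i|)^2}.$$

If $\nu(s)>\nu\ge\nu_0$, then $S$ contains at least $\nu$ of $2B\nu$ specified integers. This has probability at most $\binom{2B\nu}{\nu}\delta^\nu\le(2eB\delta)^\nu$. For $\delta=(4eBB_1^2)^{-1}$, the expectations $EB_1^{2\nu(s)}$ are therefore bounded by a constant depending only on $a$. □

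**Proof of Theorem 1.** Condition on $\mathcal V$ and discard the part of $A$ where $\lambda=0$. Abbreviate $W=W_{J+1}(x)$, and note that $\sum_iw_i^2\le W$. Put

$$\tilde\Theta_q(x)=2^{q/2}\sum_iw_i(x)h_q(\tilde Z_i),\qquad1\le q\le J.$$

Given $\{Z_i\}$, the summands are independent, and Mehler's formula shows that $\tilde\Theta_q$ has conditional mean $\Theta_q$. Thus

$$E|\tilde\Theta(x)-\Theta(x)|^2\le CW.\tag{4.5}$$

We reveal the points of the window in random order. Give the indices independent uniform times $t_i\in[0,1]$, and let index $i$ arrive at time $t_i$ if $X_i\in A$. Let $S_t$ be the set of indices that arrive before $t$. Let $\mathcal G_t$ be generated by $\tilde Z$ and by the values $(i,t_i,X_i,Z_i)$ of the arrivals up to time $t$. Put

$$\kappa_i=\frac{\mathbf 1\{i\notin S_t\}}{1-tp_i}.$$

For fixed $t$, the $\kappa_i$ are independent of each other and of all the Gaussian variables. They have mean 1 and lie in $[0,2]$.

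For $i\notin S_t$, let $\ell_i\varphi$ be the conditional density of $Z_i$ given $\mathcal G_{t-}$. It is normal with variance $\sigma_i^2(S_t)\in(0,1]$, so $\ell_i\in L^2(\varphi)$. Index $i$ arrives at position $x$ with intensity $\kappa_if_i(x)$. Hence the arrival process, marked by $(X_i,Z_i)$ only, has the $\mathcal G_t$-intensity $\lambda(x)\ell_{t,x}(z)\varphi(z)$, where

$$\ell_{t,x}=\sum_{i\notin S_t}w_i(x)\kappa_i\ell_i.$$

We claim that, for all $t$ and $x$,

$$E\|\ell_{t,x}-\psi_{\tilde\Theta(x)}\|^2\le CW.\tag{4.6}$$

The Hermite coefficients of $\ell_{t,x}$ are $\hat\ell_q=E\{\sum_iw_i\kappa_ih_q(Z_i)\mid\mathcal G_{t-}\}$. First, $E(\hat\ell_0-1)^2\le\sum w_i^2\le W$. For $1\le q\le J$, the variable $\tilde\Theta_q$ is $\mathcal G_{t-}$-measurable. Jensen's inequality and (4.5) give

$$E(\hat\ell_q-\tilde\Theta_q)^2\le2E\Big\{\sum_iw_i(\kappa_i-1)h_q(Z_i)\Big\}^2+2E(\Theta_q-\tilde\Theta_q)^2\le CW.$$

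For the higher coefficients, condition on $S_t=S$ and let all sums run over indices outside $S$. Let $\hat Z_i$ be the conditional mean of $Z_i$ given $\tilde Z$ and $(Z_s)_{s\in S}$. Put $\rho_{ij}=E\hat Z_i\hat Z_j$ and $a_i=\rho_{ii}^{1/2}=(1-\sigma_i^2)^{1/2}>0$. The conditional mean of $h_q(Z_i)$ is $a_i^qh_q(\hat Z_i/a_i)$. Since conditional expectation is a contraction in $L^2$,

$$\sum_{i,j}c_ic_j\rho_{ij}^q\le\sum_{i,j}c_ic_jr^q(i-j)\quad\text{for all real }c_i.\tag{4.7}$$

For $c_i=w_i\kappa_i\ge0$ the left side is $E(\hat\ell_q^2\mid S_t=S)$. In particular, $E\hat\ell_{J+1}^2\le4W$.

Let $q_0$ be the even member of $\{J+1,J+2\}$. For $q\ge q_0$ we have $\rho_{ij}^q\le(a_ia_j)^{q-q_0}\rho_{ij}^{q_0}$. Apply (4.7) with exponent $q_0$ and coefficients $w_i\kappa_ia_i^{q-q_0}$, and sum over $q$. Using $a_ia_j+\sigma_i\sigma_j\le1$, we obtain

$$\sum_{q\ge q_0}E(\hat\ell_q^2\mid S_t=S)\le4\sum_{i,j}\frac{w_iw_jr^{q_0}(i-j)}{1-a_ia_j}\le4\sum_{i,j}\frac{w_iw_jr^{q_0}(i-j)}{\sigma_i\sigma_j}.$$

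By Lemma 1 and the Cauchy–Schwarz inequality, the right side has expectation at most $CW$. Parseval's identity now gives $E\|\ell_{t,x}-1-u_{\tilde\Theta}\|^2\le CW$. Moreover, by (4.2),

$$\|\psi_{\tilde\Theta}-1-u_{\tilde\Theta}\|\le2|\tilde\Theta-\Theta|+C|\Theta|^{J+1}.$$

With (4.1) and (4.5), this proves (4.6).

Apply (4.3) conditionally on $\tilde Z$, with $\beta_0=\lambda\psi_{\tilde\Theta}\varphi$, and then average. Since $\psi_\theta\ge1/2$, the squared distance between the arrival process and the Cox process with this intensity is at most $C\int_A\lambda W$. Apply (4.3) again, conditionally on $\tilde Z$ and $\{Z_i\}$. By (4.5), the same bound holds for the Cox processes with intensities $\lambda\psi_{\tilde\Theta}\varphi$ and $\lambda\psi_\Theta\varphi$. Finally, erase the arrival times and map $(x,z)$ to $(x,g(x)+G(z,x))$. Neither operation increases total variation. □

The stationary and jittered designs can be treated together. Under $\mathbb C_3$ put $N=n$ and $\bar\Theta_q=n^{-1}\sum_{i\le n}h_q(Z_i)$. Under (3.1) let $\mathcal V$ be trivial and put $\bar\Theta_q=\Theta_q(x_1)$. In both cases $\bar\Theta_q$ is, for large $n$, an average over $N$ consecutive indices, and $k=nb_n^d$ satisfies $k=o(N)$.

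Let $\varepsilon_q^2=N^{-1}\sum_{|t|<2N}|r(t)|^q$. If $q\alpha<1$, then $\varepsilon_q^2\asymp v_{qN}$ by Karamata's theorem, and $\varepsilon_{q+1}=o(\varepsilon_q)$ because $r(t)\to0$. Also, $\varepsilon_{J+1}^2=O(1/N)$.

**Lemma 2.** *Suppose that (1.2) holds, together with either $\mathbb C_3$ or the design assumptions of Theorem 2\*. Almost surely, $\max_ip_i\to0$ and, uniformly in $x\in A_{nj}$,*

$$\lambda(x)/n\to f(x_j),\qquad\max_iw_i(x)=O(1/N),\qquad W_q(x)=O(\varepsilon_q^2),$$

$$E[\{\Theta_q(x)-\bar\Theta_q\}^2\mid\mathcal V]=o(v_{qN})\quad\text{if }q\alpha<1.\tag{4.8}$$

**Proof.** Under (3.1), for large $n$ we have $\lambda(x)=n$ and $p_i\le2k/N$, and the weights equal $1/N$ on a block of length $N$. The blocks for $x$ and $x_1$ differ in at most $2k+2$ indices. The left side of (4.8) is thus at most $(2k+2)\varepsilon_q^2/N$, and all the assertions follow.

Under $\mathbb C_3$, the assertions before (4.8) follow from boundedness, equicontinuity and the ergodic theorem. These also give $nw_i(x)-1=d_i+o(1)$, uniformly in $i$ and $x\in A_{nj}$, where $d_i=f(x_j\mid V_i)/f(x_j)-1$ is bounded and $n^{-1}\sum_{i\le n}d_i\to0$. It remains to show that

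$$\int_0^1\!\!\int_0^1d_{\lceil ns\rceil}d_{\lceil nt\rceil}\frac{r^q(\lceil ns\rceil-\lceil nt\rceil)}{r^q(n)}\,ds\,dt\to0.$$

The ratio converges to $|s-t|^{-q\alpha}$ off the diagonal. Its $L^1$ norm converges to that of the limit by Karamata's theorem, so it converges in $L^1$. The product $d_{\lceil ns\rceil}d_{\lceil nt\rceil}$ is uniformly bounded, and its integral over every rectangle tends to zero. Hence its integral against any fixed integrable function tends to zero. □

Theorem 1 and Lemma 2 give $\mathrm{TV}^2(\Xi_n,\Xi_n^*\mid\mathcal V)=O(k/N)$ almost surely, which contains (2.3).

**Proof of Theorem 2.** Fix a realization of $\mathcal V$ for which Lemma 2 holds, and write $v=v_{\mu N}$. By $\mathbb C_4$, $\Lambda_n\asymp kv$. Let $\Pi_\theta$ be the Poisson law obtained by putting a deterministic $\theta$ in place of $\Theta$ in the definition of $\Xi_n^*$. We may replace $\Xi_n$ by $\Xi_n^*$. Theorem 1 for independent $Z_i$ and $J=0$ shows likewise that we may replace the law of $\Xi_n^\circ$ by $\Pi_0$.

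The intensity of $\Pi_\theta$ relative to that of $\Pi_0$ is $1+\xi_\theta$, where

$$\xi_\theta(x,y)=E\{\psi_\theta(Z)-1\mid g(x)+G(Z,x)=y\}.$$

Let $\|\cdot\|_x$ be the $L^2$ norm under the law of $g(x)+G(Z,x)$. Under this law, $\xi_\theta(x,\cdot)$ has mean zero, is bounded by $1/2$, and has $j$th absolute moment $O(|\theta|^j)$. By (4.2) and $\mathbb C_4$,

$$\Big\|\xi_\theta-\sum_{q=\mu}^J\theta_qs_q\Big\|_x\le C|\theta|^{J+1}.\tag{4.9}$$

Hence (4.1) and Lemma 2 give

$$E\int_{A_n}\lambda(x)\|\xi_{\Theta(x)}-\bar\Theta_\mu s_\mu\|_x^2\,dx=o(kv).\tag{4.10}$$

Under $\Pi_0$, the statistic $\Delta_n$ is a centred Poisson integral with variance tending to 1 and Lyapunov ratio $O(k^{-1/2})$. So $\Delta_n\xrightarrow{\mathcal D}U_0$. Passing to subsequences, we may suppose that $\Lambda_n\to\Lambda\in[0,\infty]$.

*The case $\Lambda<\infty$.* Let $\theta[y]$ have $\mu$th coordinate $yv^{1/2}$ and other coordinates zero, and put $y_n^*=\bar\Theta_\mu/v^{1/2}$. By (4.3), (4.9) and (4.10), the law of $\Xi_n^*$ is at distance $o(1)$ from the mixture $E\Pi_{\theta[y_n^*]}$.

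The density of $\Pi_{\theta[y]}$ with respect to $\Pi_0$ is $R_n(y)=\prod(1+\xi_{\theta[y]})$, the product being over the points of the scatterplot. Let $y_n\to y$ and abbreviate $\xi=\xi_{\theta[y_n]}$. By (4.9) and the moment bounds, under $\Pi_0$,

$$\sum\xi=\Lambda^{1/2}y\Delta_n+o_P(1),\qquad\sum\xi^2=\Lambda y^2+o_P(1),\qquad\sum|\xi|^3=O_P(kv^{3/2})=o_P(1).$$

For the middle relation, note that the variance of $\sum\xi^2$ is $O(kv^2)$. Expanding the logarithm yields

$$R_n(y_n)=R(y,\Delta_n)+o_P(1),\qquad R(y,u)=\exp(\Lambda^{1/2}yu-\Lambda y^2/2)\le e^{u^2/2}.$$

By (2.4) we may realize $y_n^*\to Y_\mu^*$ almost surely, independently of the scatterplot. The variables $R_n(y_n^*)$ are non-negative with mean 1, and their limit in law $R(Y_\mu^*,U_0)$ also has mean 1. They are therefore uniformly integrable. Consequently, for every $M$,

$$E\big[|R_n(y_n^*)-R(Y_\mu^*,\Delta_n)|\,\mathbf 1\{|\Delta_n|\le M\}\big]\to0.$$

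Integrating out $y_n^*$ and $Y_\mu^*$, we find that the mixture has density $\Psi(\Delta_n)+o_P(1)$, where $\Psi(u)=ER(Y_\mu^*,u)$ is continuous. This holds for almost every realization of $\mathcal V$, and hence also for the joint laws of $\mathcal V$ and the scatterplot.

Le Cam's third lemma (van der Vaart 1998, Theorem 6.6) states the following. If statistics and likelihood ratios converge jointly to $(T,R_\infty)$ under the reference laws and $ER_\infty=1$, then under the alternatives the statistics have the limit law $E[\mathbf 1\{T\in\cdot\}R_\infty]$. This proves (ii), the Gaussian case following by exponential tilting given $Y_\mu^*$.

The distance between the joint laws tends to

$$E\{1-\Psi(U_0)\}^+=\mathrm{TV}(U_0+\Lambda^{1/2}Y_\mu^*,U_0),$$

which bounds $\limsup\mathrm{TV}(\Xi_n,\Xi_n^\circ)$. The matching lower bound follows from (ii) with $T_n=\Delta_n$, since total variation is lower semicontinuous under weak convergence.

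*The case $\Lambda=\infty$.* Compute $\Delta_n$ from $\Xi_n^*$. Given $\{Z_i\}$, its variance is at most $3/2+o(1)$. By (4.10) and the Cauchy–Schwarz inequality, its conditional mean is $\Lambda_n^{1/2}\{\bar\Theta_\mu/v^{1/2}+o_P(1)\}$. Thus $\Delta_n/\Lambda_n^{1/2}\xrightarrow{\mathcal D}Y_\mu^*$. As $P(Y_\mu^*=0)=0$, the event $\{|\Delta_n|>\Lambda_n^{1/4}\}$ has probability tending to 1 for $\Xi_n$ and to 0 for $\Xi_n^\circ$. The same test separates $U_0+\Lambda_n^{1/2}Y_\mu^*$ from $U_0$, so both sides of (2.5) tend to 1.

Finally, $\mathrm{TV}(U_0+\Lambda^{1/2}Y_\mu^*,U_0)$ is continuous in $\Lambda\in[0,\infty)$. It is less than 1, since both laws have positive densities. It vanishes only at $\Lambda=0$, as a comparison of variances shows. This completes (i). □

**Proof of Theorem 3.** As in Csörgő and Mielniczuk (1999), we condition on the latent sequence. Fix $\mathcal V$ as before, and put $v=v_{mN}$, $K_j(x)=K((x_j-x)/b_n)$ and

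$$M_j=k^{-1/2}\sum_iK_j(X_i)G(Z_i,X_i).$$

The variable $k^{-1}\sum_iK_j(X_i)$ has mean tending to $f(x_j)$ and variance $O(1/k)$, so it suffices to study the $M_j$.

In the Hermite expansion of $\sum_iw_i(x)G(Z_i,x)$, the terms of degree above $m$ have total variance at most $\|G(\cdot,x)\|^2W_{m+1}(x)$. By $\mathbb C_5$ and Lemma 2, the sum therefore equals $\gamma_j\bar\Theta_m+o(v^{1/2})$ in $L^2$, uniformly on $A_{nj}$. Integration against $k^{-1/2}K_j\lambda$ gives

$$E(M_j\mid\{Z_i\})=k^{1/2}f(x_j)\{\gamma_j\bar\Theta_m+o_P(v^{1/2})\}.\tag{4.11}$$

The difference $M_j-E(M_j\mid\{Z_i\})$ is a sum of conditionally independent, centred terms. In it we may replace $G(Z_i,X_i)$ by $e_{ij}=G(Z_i,x_j)$, because the resulting error has second moment at most

$$k^{-1}\int K_j^2(x)\lambda(x)\|G(\cdot,x)-G(\cdot,x_j)\|^2dx\to0.$$

After this replacement, the conditional covariance of components $j$ and $j'$ is

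$$\mathbf 1\{j=j'\}\,k^{-1}\int K_j^2(x)\lambda(x)\sum_iw_i(x)e_{ij}^2\,dx+O_P(\max_ip_i).$$

For bounded $H$, Mehler's formula gives $\operatorname{var}\sum_iw_i(x)H(Z_i)\le W_1(x)\|H\|^2\to0$. By truncation, $\sum_iw_i(x)e_{ij}^2\to\|G(\cdot,x_j)\|^2$ in $L^1$, uniformly on $A_{nj}$. The conditional covariance matrix thus converges in probability to the diagonal matrix with entries $f^2(x_j)\sigma^2(x_j)$.

Each conditional Lindeberg sum has expectation $O(E[e_{1j}^2\mathbf 1\{|e_{1j}|>\epsilon k^{1/2}\}])$ for some $\epsilon>0$, and this tends to zero. Hence the conditional law of the centred vector converges in probability to that of $(f(x_j)\sigma(x_j)U_j)_{j\le l}$. The centred vector is therefore asymptotically independent of $\bar\Theta_m/v^{1/2}$, and (4.11) and (2.4) finish the proof. □

**Proof of Theorem 2\*.** The two preceding proofs use the design only through $\mathbb C_2$ and Lemma 2, and they were written for general $N$. □

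**Proof of Theorem 4.** We first localize. The fit is the left derivative of the greatest convex minorant of the cumulative sum diagram of the responses, ordered by design point. The pairs $(X_i,Y_i)$ form an ergodic sequence. By the Glivenko–Cantelli argument, applied to the positive and negative parts of $Y_i$, the diagram scaled by $1/n$ converges uniformly to the convex function $t\mapsto\int_0^tg$. So does its minorant.

For any small $b>0$, this limit is affine on neither $(x_1-b,x_1)$ nor $(x_1,x_1+b)$. With probability tending to one, the minorant therefore has a vertex at a design point in each interval. The minorant computed from $[x_1-b,x_1+b]$ alone lies between the global minorant and the diagram. It passes through both vertices, so the two minorants agree between them. By a diagonal argument there are $b_n\to0$, with $n^{1/3}b_n\to\infty$, such that $\tilde g_n$ equals the fit computed from $\Xi_n$ with probability tending to one. By (2.3) we may compute it from $\Xi_n^*$ instead.

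Here $\Theta$ does not depend on $x$ and tends to zero in probability. Condition on $\Theta=\theta_n$, where $\theta_n\to0$. The design points then form a Poisson process of rate $n$. The errors are i.i.d. with mean $\tau(\theta_n)=E\{G(Z)\psi_{\theta_n}(Z)\}$. Since $\psi_{\theta_n}\le3/2$ and $\|\psi_{\theta_n}-1\|\to0$, their squares are uniformly integrable and their variance tends to $\sigma^2$.

We now use the standard switching argument. Number the points so that the last one before $x_1$ has index 0. For $y\in\mathbb R$, let $\Sigma_n(j)$ be the two-sided cumulative sum, with $\Sigma_n(0)=0$, of the responses minus

$$g(x_1)+\tau(\theta_n)+yn^{-1/3}.$$

The fit is at most this level exactly when the last minimizer of $\Sigma_n$ is non-negative. By the invariance principle for Lindeberg arrays and the law of large numbers for the spacings,

$$n^{-1/3}\Sigma_n(\lfloor tn^{2/3}\rfloor)\xrightarrow{\mathcal D}\sigma\mathbb W(t)+g'(x_1)t^2/2-yt$$

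in the locally uniform topology.

The drift of $\Sigma_n$ is convex in $j$, because $g$ is monotone. With probability tending to one, the scaled drift therefore exceeds $|t|$ outside a fixed interval. By the Hájek–Rényi inequality, the scaled noise is smaller than $|t|$ in modulus for all $|t|\ge M$, except with probability $O(1/M)$. The scaled minimizers are thus tight. By the argmin continuous mapping theorem (Kim and Pollard 1990), they converge in law to the almost surely unique minimizer of the limit. This minimizer is distributed as $\{2\sigma/g'(x_1)\}^{2/3}\mathcal K+y/g'(x_1)$. It follows that

$$n^{1/3}\{\tilde g_n-g(x_1)-\tau(\theta_n)\}\xrightarrow{\mathcal D}\{4\sigma^2g'(x_1)\}^{1/3}\mathcal K.$$

As this holds for every $\theta_n\to0$, it also holds with $\Theta$ in place of $\theta_n$, and the left side is asymptotically independent of $\Theta_m/v_{mn}^{1/2}$. By (4.1), (4.2) and Lemma 2, $\tau(\Theta)=\gamma_1\Theta_m+o_P(v_{mn}^{1/2})$. Both assertions now follow from (2.4). □
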